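\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\inner}[2]{\langle#1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sG}{\mathscr{G}}
\newcommand{\sH}{\mathscr{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
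\DeclareMathOperator{\Gph}{Gph}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{Strong convergence of the prediction-correction ADMM\\ for multistage stochastic variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
You and Zhang proved that the prediction-correction ADMM for monotone, Lipschitz continuous multistage stochastic variational inequalities converges weakly in $\cL^2$. We show that, when the map acts scenario by scenario, the same iterates, including the multipliers, converge in the norm of $\cL^p$ for every $1\le p<2$. The probability space and the finite number of stages are arbitrary, and neither strict monotonicity nor uniqueness of the solution is assumed. If the decision sets have a square-integrable bound, the decisions converge in the norm of $\cL^2$; for convex programs they then also converge almost surely. The results follow from a convergence principle for Fej\'er-type sequences, which applies to the original progressive hedging algorithm as well. Examples show that the range $p<2$ is sharp and that the scenario-wise structure cannot be dispensed with.
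\end{abstract}

\section{Introduction}

Stochastic variational inequalities describe optimality and equilibrium under uncertainty. In the multistage model of Rockafellar and Wets \cite{RW17}, decisions alternate with observations, and each decision may depend only on what has already been observed. With finitely many scenarios this is a finite dimensional problem. Motivated by stochastic optimal control, You and Zhang \cite{YZ} formulated the model on a general probability space, where the unknown belongs to the Hilbert space $\cL^2$ of square-integrable random vectors.

Two splitting methods for this model concern us here. The progressive hedging algorithm (PHA) of \cite{RW91,RS19} is implicit: it solves a regularized variational inequality for each scenario and then takes conditional expectations. The prediction-correction alternating direction method of multipliers (ADMM), due to He, Liao and Qian \cite{HLQ} and adapted to the multistage model in \cite{YZ}, is explicit. The main result of \cite{YZ} (Theorems 3.2 and 3.3 there) is that its iterates converge weakly in $\cL^2$ if the map is monotone and Lipschitz continuous. Strong convergence is obtained there for finite sample spaces, and strongly convergent methods on general spaces are proposed as a subject for further study. The distinction matters: a weakly convergent sequence of policies may keep oscillating and stay far from the solution with high probability.

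Subsequent work has obtained strong convergence by changing the algorithm. Chen, Huang and Zhang \cite{CHZ} proved convergence in the norm of $\cL^2$ for a Halpern-type relaxed inertial inexact PHA, in which every iterate is pulled back towards the initial point. For the original PHA they record only weak convergence. Another general modification is given in \cite{BC01}. The recent variants of the PHA in \cite{Bui,BLP,ZYS} treat the multistage model with finitely many scenarios. For unmodified methods, Hilbert space theory offers mainly counterexamples. Norm convergence fails for the proximal point algorithm \cite{Guler}, for alternating projections \cite{Hundal}, for the Douglas--Rachford algorithm \cite{BuiC,BLW}, and for the method of partial inverses \cite{BuiC}, of which the PHA is an instance. The positive results we know require extra properties, such as uniform monotonicity, symmetry, a solution set with interior points (see \cite{BC}), or special lattice constraints \cite{BST}.

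In this paper we show that the multistage structure itself forces strong convergence. Suppose that the map has the form $F(x)(\omega)=f(x(\omega),\omega)$, as it does in \cite{RW17} and in all the examples of \cite{YZ}. For the algorithm of \cite{YZ}, with the same range of parameters, we prove the following (Theorem \ref{th:main}).
\begin{enumerate}[{\rm i)}]
\item Decisions and multipliers converge in the norm of $\cL^p$ for all $1\le p<2$, and hence in probability.
\item If the decision sets have a square-integrable bound, the decisions converge in the norm of $\cL^2$.
\item If, moreover, $f(\cdot,\omega)$ is paramonotone, for instance the gradient of a convex function, the decisions converge almost surely.
\end{enumerate}
Unlike in \cite{YZ}, the constraints may couple different stages. The same statements hold for the original PHA, for which i) and ii) extend to set-valued maps (Theorem \ref{th:PHA}). The scenario-wise form of $F$ is not assumed in the weak convergence theorem of \cite{YZ}, but without it even convergence in probability can fail. We also show that i) is false for $p=2$, already for a smooth convex two-stage program with scalar decisions.

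A bounded set of policies is in general not compact in any $\cL^p$, so these statements do not come from compactness. The closest result in spirit is Visintin's theorem \cite{Visintin}, which excludes oscillations when the weak limit is pointwise an extreme point of a convex set containing the sequence. No such extremality is available here. We show instead that a persistent oscillation of the iterates would produce further solutions, so many that the iterates could not be Fej\'er monotone with respect to all of them. The difficulty is that solutions cannot be modified freely from one scenario to another, since the multipliers must keep zero conditional means. We overcome it by an induction over the stages.

Section 2 collects the preliminaries and describes the model. Section 3 recalls the algorithms and proves the convergence theorems. Section 4 contains the examples showing sharpness, and Section 5 some concluding remarks. A technical lemma is proved in the Appendix.

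\section{Preliminaries}

\subsection{Concepts and results in probability}

Let $(\Omega,\sF,P)$ be a complete probability space. Random vectors that agree almost surely (a.s.) are identified. We write $\inner{\cdot}{\cdot}$ and $|\cdot|$ for the Euclidean inner product and norm, and $\chi_B$ for the characteristic function of a set $B$. Put $\cL^p=\cL^p(\Omega,\sF,R^n)$. The inner product of $\cL^2$ is $\E\inner{x}{y}$, its norm is $\norm{\cdot}$, and $\rightharpoonup$ denotes weak convergence. If $\sum_k\norm{x^k}^2<\infty$, then $x^k\to0$ both in $\cL^2$ and a.s.

The next lemma allows us to disregard finitely many conditional moment constraints on test functions. Its proof is in the Appendix.

\begin{lemma}\label{lem:moment}
Let $\sG\subset\sH$ be sub-$\sigma$-fields of $\sF$, let $w$ be an integrable $\sH$-measurable random vector in $R^d$, and let $\{h_k\}$ be a uniformly integrable sequence of $\sH$-measurable random variables. Suppose that
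\begin{enumerate}[{\rm i)}]
\item $\E\big|\E[vh_k|\sG]\big|\to0$ for every bounded $\sH$-measurable random variable $v$;
\item there are numbers $\delta_k\to0$ such that $\E[\psi h_k]\le\delta_k$ for every $\sH$-measurable $\psi$ with $|\psi|\le1$ and $\E[\psi w|\sG]=0$.
\end{enumerate}
Then $\E|h_k|\to0$.
\end{lemma}

\subsection{Set-valued and variational analysis}

For a nonempty closed convex subset $\mathcal S$ of a Hilbert space $\mathcal H$, let $\Pi_{\mathcal S}$ be the metric projection and $N_{\mathcal S}$ the normal cone map, which is empty outside $\mathcal S$. We use the following standard facts; see \cite[Theorem 3]{Rock70} for the first and \cite{BC} for the others.

\begin{lemma}\label{lem:standard}
\begin{enumerate}[{\rm i)}]
\item If $F:\mathcal H\to\mathcal H$ is monotone and continuous, then $F+N_{\mathcal S}$ is maximal monotone. In particular, so is $F$.
\item If $\cA$ is maximal monotone, $u^k\in\cA(x^k)$, $x^k\rightharpoonup x$ and $u^k\to u$, then $u\in\cA(x)$. For $\beta>0$, the map $(\cA+\beta I)^{-1}$ is single-valued and everywhere defined.
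\item {\rm(Opial)} Let $\cZ\subset\mathcal H$ be nonempty. If $\norm{z^k-z}$ converges for every $z\in\cZ$ and all weak sequential cluster points of $\{z^k\}$ lie in $\cZ$, then $\{z^k\}$ converges weakly to a point of $\cZ$.
\end{enumerate}
\end{lemma}

\begin{definition}
A set-valued map $\cA:\cL^2\rightsquigarrow\cL^2$ is \emph{almost surely monotone} if $\inner{x-x'}{\lambda-\lambda'}\ge0$ a.s.\ for any two points $(x,\lambda)$, $(x',\lambda')$ of its graph $\Gph\cA$.
\end{definition}

\subsection{Multistage stochastic variational inequalities}

Fix $\sigma$-fields
$$\{\emptyset,\Omega\}=\sF_0\subset\sF_1\subset\cdots\subset\sF_{N-1}\subset\sF_N:=\sF$$
and write $\E_j=\E[\,\cdot\,|\sF_j]$. Split $x\in\cL^2$ as $(x_0,\dots,x_{N-1})$, where $x_i$ takes values in $R^{n_i}$ and $\sum_in_i=n$, and put $x_{<j}=(x_0,\dots,x_{j-1})$. The nonanticipativity subspace and its orthogonal complement are
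$$\cN=\{x\in\cL^2\mid x_i\text{ is $\sF_i$-measurable for all }i\},\qquad
\cM=\{\lambda\in\cL^2\mid \E_i\lambda_i=0\text{ for all }i\}.$$
Let $C:\Omega\rightsquigarrow R^n$ be measurable with closed convex values, and suppose that
$$\cC=\{x\in\cL^2\mid x(\omega)\in C(\omega)\text{ a.s.}\}$$
is nonempty. Given $F:\cL^2\to\cL^2$, the problem $\mathrm{MSVI}(F,\cC\cap\cN)$ asks for $x\in\cC\cap\cN$ with $-F(x)\in N_{\cC\cap\cN}(x)$. Its extensive form asks for a point of
\begin{equation}\label{eq:Z}
\cZ=\Gph\cA\cap(\cN\times\cM),
\end{equation}
where $\cA=F+N_\cC$. If $(x,\lambda)\in\cZ$, then $x$ solves $\mathrm{MSVI}(F,\cC\cap\cN)$, because $\lambda$ is orthogonal to $\cN$. Conversely, every solution has a multiplier when $C$ is a product of $\sF_i$-measurable maps $C_i$ \cite[Theorem 2.1]{YZ}. As in \cite{YZ}, \emph{we assume throughout that $\cZ\ne\emptyset$}. The notation \eqref{eq:Z} and this assumption also apply when $\cA$ is a general set-valued map.

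\section{Algorithm and convergence analysis}

We shall refer to the following conditions. The first two are those of \cite{YZ}. The last two are needed only for the refinements ii) and iii) of the Introduction.
\begin{enumerate}
\item[(A1)] $F$ is monotone on $\cL^2$.
\item[(A2)] $F$ is Lipschitz continuous on $\cL^2$ with constant $L_F>0$.
\item[(A3)] $F(x)(\omega)=f(x(\omega),\omega)$ a.s., where $f:R^n\times\Omega\to R^n$ is continuous in the first variable and measurable in the second.
\item[(A4)] There is a random variable $\rho$ with $\E\rho^2<\infty$ such that, a.s., $|u|\le\rho(\omega)$ for all $u\in C(\omega)$.
\item[(A5)] Almost surely, if $u,u'\in C(\omega)$ and $\inner{f(u,\omega)-f(u',\omega)}{u-u'}=0$, then $f(u,\omega)=f(u',\omega)$.
\end{enumerate}
For a monotone map, the property in (A5) is called paramonotonicity \cite{Iusem}. Gradients of convex functions, cocoercive maps and strictly monotone maps have it.

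\begin{lemma}\label{lem:local}
Under {\rm(A1)--(A3)}, the maps $F$ and $N_\cC$ are almost surely monotone, and $|F(x)-F(x')|\le L_F|x-x'|$ a.s.\ for all $x,x'\in\cL^2$. Hence $F+N_\cC$ is both maximal monotone and almost surely monotone.
\end{lemma}
\begin{proof}
For $B\in\sF$ put $x^B=x+\chi_B(x'-x)$. By (A3), $F(x^B)-F(x)=\chi_B(F(x')-F(x))$. Apply (A1) and (A2) to the pair $x,x^B$. Since $B$ is arbitrary, the assertions about $F$ follow. If $\nu\in N_\cC(x)$ and $x'\in\cC$, then $x^B\in\cC$, so $\E[\chi_B\inner{\nu}{x'-x}]\le0$ for all $B$. Thus $\inner{\nu}{x'-x}\le0$ a.s., and $N_\cC$ is almost surely monotone. Maximality is Lemma \ref{lem:standard} i).
\end{proof}

\subsection{Prediction-correction ADMM}

The following is Algorithm 3.1 of \cite{YZ}.

\medskip
\noindent\textbf{Algorithm 3.1.} Choose $\beta>0$, $r>1+L_F/\beta$, $\alpha\in(0,1)$ and $\theta^0=(x^0,y^0,\lambda^0)\in\cC\times\cN\times\cL^2$. Given $\theta^k=(x^k,y^k,\lambda^k)$, perform two steps.

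\smallskip
\noindent\emph{Prediction.} Compute $\tilde\theta^k=(\tilde x^k,\tilde y^k,\tilde\lambda^k)$ from
\begin{align*}
\tilde x^k&=\Pi_\cC\big(x^k-\tfrac1{\beta r}[F(x^k)-\lambda^k+\beta(x^k-y^k)]\big),\\
\tilde y^k&=\Pi_\cN\big(\tilde x^k-\tfrac1\beta\lambda^k\big),\qquad
\tilde\lambda^k=\lambda^k-\beta(\tilde x^k-\tilde y^k).
\end{align*}
\emph{Correction.} With $\zeta^k=F(x^k)-F(\tilde x^k)+\beta(x^k-\tilde x^k)$, set
$$d^k=(d^k_x,d^k_y,d^k_\lambda)=\theta^k-\tilde\theta^k-\big(\tfrac1{\beta r}\zeta^k,0,0\big),\qquad \theta^{k+1}=\theta^k-\alpha d^k.$$

We equip triples and pairs with the Hilbert norms
$$\norm{(x,y,\lambda)}_G^2=\beta r\norm x^2+\beta\norm y^2+\tfrac1\beta\norm\lambda^2,\qquad
\norm{(x,\lambda)}_\gamma^2=\norm x^2+\gamma\norm\lambda^2\quad(\gamma>0).$$
The next estimate is that of \cite{HLQ} and \cite[Theorem 3.1]{YZ}, with one more term retained. We prove it because that term is needed later.

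\begin{proposition}\label{prop:fejer}
Assume {\rm(A1)--(A2)} and put $\hat\lambda^k=\tilde\lambda^k+\beta r d_x^k+\beta d_y^k$. Then $(\tilde x^k,\hat\lambda^k)\in\Gph(F+N_\cC)$ and $(\tilde y^k,\tilde\lambda^k)\in\cN\times\cM$. For $(x,\lambda)\in\cZ$, $\theta=(x,x,\lambda)$ and $m_k=\E\inner{\tilde x^k-x}{\hat\lambda^k-\lambda}\ge0$,
\begin{equation}\label{eq:fejer}
\norm{\theta^{k+1}-\theta}_G^2\le\norm{\theta^k-\theta}_G^2-\alpha(1-\alpha)\norm{d^k}_G^2-2\alpha m_k,
\end{equation}
and
\begin{equation}\label{eq:sum}
\sum_k\big(\norm{\theta^k-\tilde\theta^k}_G^2+\norm{\tilde x^k-\tilde y^k}^2+\norm{\hat\lambda^k-\tilde\lambda^k}^2+m_k\big)<\infty.
\end{equation}
\end{proposition}
\begin{proof}
The definition of $\tilde x^k$ gives
$$\hat\lambda^k-F(\tilde x^k)=\beta r(x^k-\tilde x^k)-F(x^k)+\lambda^k-\beta(x^k-y^k)\in N_\cC(\tilde x^k).$$
Also $\tilde\lambda^k=-\beta\Pi_\cM(\tilde x^k-\lambda^k/\beta)\in\cM$. Since $\tilde x^k=\tilde y^k+d^k_\lambda/\beta$ and $\tilde y^k-x$ is orthogonal to $\tilde\lambda^k-\lambda$,
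\begin{equation}\label{eq:mk}
m_k=\inner{\tilde\theta^k-\theta}{d^k}_G+\E\inner{d^k_\lambda}{d^k_y}.
\end{equation}
Let $\kappa=(L_F+\beta)/(\beta r)<1$. By (A2), $\norm{x^k-\tilde x^k-d^k_x}\le\kappa\norm{x^k-\tilde x^k}$. Consequently
$$2\E\inner{x^k-\tilde x^k}{d_x^k}\ge\norm{d^k_x}^2,\qquad \norm{d^k}_G\ge(1-\kappa)\norm{\theta^k-\tilde\theta^k}_G.$$
The first of these inequalities, together with $2\E\inner{d^k_\lambda}{d^k_y}\le\beta\norm{d^k_y}^2+\norm{d^k_\lambda}^2/\beta$, yields
$$2\inner{\theta^k-\tilde\theta^k}{d^k}_G-2\E\inner{d^k_\lambda}{d^k_y}\ge\norm{d^k}_G^2.$$
By \eqref{eq:mk}, $2\inner{\theta^k-\theta}{d^k}_G\ge\norm{d^k}_G^2+2m_k$. Expanding $\norm{\theta^k-\alpha d^k-\theta}_G^2$ gives \eqref{eq:fejer}. Hence $\sum_k(\norm{d^k}_G^2+m_k)<\infty$. Each norm in \eqref{eq:sum} is at most a constant times $\norm{d^k}_G$, so \eqref{eq:sum} follows.
\end{proof}

We also recall the PHA, for a maximal monotone map $\cA$ and a parameter $\beta>0$. Given $z^k=(x^k,\lambda^k)\in\cN\times\cM$, it determines $\hat z^k=(\hat x^k,\hat\lambda^k)$ and $z^{k+1}$ by
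\begin{equation}\label{eq:PHA}
\hat z^k\in\Gph\cA,\qquad \beta\hat x^k+\hat\lambda^k=\beta x^k+\lambda^k,\qquad z^{k+1}=(\Pi_\cN\hat x^k,\Pi_\cM\hat\lambda^k).
\end{equation}
Let $\gamma=\beta^{-2}$ and $z=(x,\lambda)\in\cZ$. By orthogonality and \eqref{eq:PHA}, $\norm{z^k-z}_\gamma=\norm{\hat x^k-x+(\hat\lambda^k-\lambda)/\beta}$. Since $z^{k+1}$ is the orthogonal projection of $\hat z^k$ onto $\cN\times\cM$, we obtain the familiar identity
\begin{equation}\label{eq:PHAfejer}
\norm{z^k-z}_\gamma^2=\norm{z^{k+1}-z}_\gamma^2+\norm{\hat z^k-z^{k+1}}_\gamma^2+\tfrac2\beta\E\inner{\hat x^k-x}{\hat\lambda^k-\lambda}.
\end{equation}

\subsection{Convergence}

The core of the paper is the following principle, which does not refer to any particular algorithm.

\begin{theorem}\label{th:principle}
Let $\cA:\cL^2\rightsquigarrow\cL^2$ be maximal monotone and almost surely monotone, with $\cZ\neq\emptyset$, and let $\gamma>0$. Suppose that $z^k=(x^k,\lambda^k)\in\cN\times\cM$ satisfy
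\begin{enumerate}[{\rm (a)}]
\item $\dist(z^k,\Gph\cA)\to0$ in $\cL^2\times\cL^2$;
\item there are $\varepsilon_k\ge0$ with $\varepsilon_k\to0$ such that $\norm{z^l-z}_\gamma\le\norm{z^k-z}_\gamma+\varepsilon_k$ for all $z\in\cZ$ and $l\ge k$.
\end{enumerate}
Then there is $z^*\in\cZ$ such that $z^k\rightharpoonup z^*$ and $\E|z^k-z^*|^p\to0$ for every $1\le p<2$.
\end{theorem}

\begin{proof}
We proceed in five steps.

\emph{Step 1: weak convergence.} By (b), $\{z^k\}$ is bounded and $\norm{z^k-z}_\gamma$ converges for each $z\in\cZ$. By (a), there are $(\hat x^k,\hat\lambda^k)\in\Gph\cA$ whose distance to $z^k$ tends to zero. Fix $(a,b)\in\Gph\cA$ and let
$$\eta_k=\big|\inner{x^k-a}{\lambda^k-b}-\inner{\hat x^k-a}{\hat\lambda^k-b}\big|.$$
Almost sure monotonicity and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:approx}
\inner{x^k-a}{\lambda^k-b}\ge-\eta_k\ \text{ a.s.},\qquad\E\eta_k\to0.
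\end{equation}
Any weak cluster point $(x,\lambda)$ lies in $\cN\times\cM$, so $\E\inner{x}{\lambda}=0=\E\inner{x^k}{\lambda^k}$. Taking expectations and limits in \eqref{eq:approx}, we get $\E\inner{x-a}{\lambda-b}\ge0$. By maximality, $(x,\lambda)\in\cZ$. Lemma \ref{lem:standard} iii) now gives $z^k\rightharpoonup z^*=(x^*,\lambda^*)\in\cZ$.

The change of variables $(x,\lambda)\mapsto(x-x^*,\sqrt\gamma(\lambda-\lambda^*))$ preserves $\cN\times\cM$ and both monotonicity properties. We may therefore assume that $z^*=0$ and $\gamma=1$, and we drop the subscript of the norm. In particular,
\begin{equation}\label{eq:ab}
\inner ab\ge0\ \text{ a.s.}\qquad\text{for all }(a,b)\in\Gph\cA.
\end{equation}

\emph{Step 2: a uniform estimate on $\cZ$.} Let $K=\sup_k\norm{z^k}$. If $z\in\cZ$, $\norm z\le K$ and $l\ge k$, then (b) implies
$$\norm{z^l-z}^2\le\norm{z^k-z}^2+\varepsilon_k(4K+\varepsilon_k).$$
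Expand the squares and let $l\to\infty$. Since $z^l\rightharpoonup0$,
\begin{equation}\label{eq:support}
\E\inner{z^k}{z}\le\delta_k\qquad\text{for all }z\in\cZ\text{ with }\norm z\le K,
\end{equation}
where $2\delta_k=\norm{z^k}^2-\lim_l\norm{z^l}^2+\varepsilon_k(4K+\varepsilon_k)\to0$.

\emph{Step 3: the induction.} We shall prove, for $j=0,1,\dots,N$, that
\begin{equation}\tag{$\mathrm P_j$}
\E\big|\E_j\inner{z^k}{g}\big|\to0\qquad\text{for every }g\in\cL^2\times\cL^2.
\end{equation}
Statement $(\mathrm P_0)$ is weak convergence. Statement $(\mathrm P_N)$, applied to constant coordinate vectors $g$, gives $\E|z^k|\to0$. The theorem then follows from H\"older's inequality
$$\E|z^k|^p\le(\E|z^k|)^{2-p}(\E|z^k|^2)^{p-1}.$$

Let $1\le j\le N$, assume $(\mathrm P_{j-1})$, and suppose that $(\mathrm P_j)$ fails for some $g$. Put $\varphi_k=\sgn\E_j\inner{z^k}{g}$, so that $\E\inner{\varphi_kz^k}{g}=\E|\E_j\inner{z^k}{g}|$. After passing to a subsequence, we have
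\begin{equation}\label{eq:s}
\varphi_kz^k\rightharpoonup2s,\qquad s=(u,\mu)\ne0,\qquad\norm s\le K.
\end{equation}
The remaining two steps show that $s=0$, which is a contradiction.

\emph{Step 4: the oscillation produces points of the graph.} We claim that, for every $\sF_j$-measurable $\psi$ with $|\psi|\le1$,
\begin{equation}\label{eq:claim}
\psi s\in\Gph\cA,\qquad \psi u\in\cN,\qquad\E_i[\psi\mu_i]=0\quad(j\le i\le N-1).
\end{equation}

The vector $x^k_{<j}$ is $\sF_{j-1}$-measurable. Hence $(\mathrm P_{j-1})$, applied to constant coordinate vectors, gives $\E|x^k_{<j}|\to0$. The sets $B_k=\{|x^k_{<j}|\le1\}\in\sF_{j-1}$ therefore satisfy
\begin{equation}\label{eq:cut}
P(B_k)\to1,\qquad\E\big[\chi_{B_k}|x^k_{<j}|^2\big]\to0.
\end{equation}
Define the $\sF_j$-measurable weights
$$t_k=\tfrac12\chi_{B_k}(1+\psi\varphi_k)\in[0,1].$$
Multiplication by $\chi_{B_k}$ does not change the weak limit of a bounded sequence, because $\chi_{B_k}v\to v$ in norm for each square-integrable $v$. Thus $z^k\rightharpoonup0$ and \eqref{eq:s} imply
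\begin{equation}\label{eq:tz}
t_kz^k\rightharpoonup\psi s.
\end{equation}
By \eqref{eq:cut}, $\psi u_{<j}=0$. For $i\ge j$, the vector $t_kx^k_i$ is $\sF_i$-measurable and $\E_i[t_k\lambda^k_i]=0$. Both properties pass to weak limits. This proves the last two assertions in \eqref{eq:claim}. It also shows that
\begin{equation}\label{eq:products}
\E\inner{\psi u}{\psi\mu}=0,\qquad
\E\big[t_k\inner{x^k}{\lambda^k}\big]=\E\inner{t_kx^k_{<j}}{\lambda^k_{<j}}\to0,
\end{equation}
where the limit follows from \eqref{eq:cut}.

Now fix $(a,b)\in\Gph\cA$. Multiply \eqref{eq:approx} by $t_k$, multiply \eqref{eq:ab} by $1-t_k$, and add. The result is
$$t_k\inner{x^k}{\lambda^k}-\inner{t_kx^k}{b}-\inner{a}{t_k\lambda^k}+\inner ab\ge-\eta_k\quad\text{a.s.}$$
Taking expectations and using \eqref{eq:tz} and \eqref{eq:products}, we obtain $\E\inner{\psi u-a}{\psi\mu-b}\ge0$. By maximality, $\psi s\in\Gph\cA$, and \eqref{eq:claim} is proved.

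\emph{Step 5: the constraints on the earlier multipliers.} Put
$$w=\E_j\mu_{<j},\qquad h_k=\E_j\inner{z^k}{s}.$$
We verify the hypotheses of Lemma \ref{lem:moment} with $\sG=\sF_{j-1}$ and $\sH=\sF_j$. For $B\in\sF_j$ we have $\E[\chi_B|h_k|]\le K\norm{\chi_Bs}$, so $\{h_k\}$ is uniformly integrable. If $v$ is bounded and $\sF_j$-measurable, then $\E_{j-1}[vh_k]=\E_{j-1}\inner{z^k}{vs}$. Hypothesis i) therefore follows from $(\mathrm P_{j-1})$.

Next let $\psi$ be $\sF_j$-measurable with $|\psi|\le1$ and $\E_{j-1}[\psi w]=0$. Then $\E_{j-1}[\psi\mu_{<j}]=0$, and so $\E_i[\psi\mu_i]=0$ for $i<j$. Together with \eqref{eq:claim}, this means that $\psi s\in\cZ$. By \eqref{eq:support},
$$\E[\psi h_k]=\E\inner{z^k}{\psi s}\le\delta_k,$$
which is hypothesis ii). The lemma gives $\E|h_k|\to0$. Since $\varphi_k$ is $\sF_j$-measurable,
$$2\norm s^2=\lim_k\E\inner{\varphi_kz^k}{s}=\lim_k\E[\varphi_kh_k]=0.$$
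This contradicts \eqref{eq:s} and completes the induction.
\end{proof}

\begin{remark}
Step 1 is the classical argument. Step 2 is a uniform version of a standard computation for Fej\'er monotone sequences; compare \cite[Lemma 2.2]{BDM}. The multistage structure and almost sure monotonicity become essential in Steps 3--5, where convex combinations are formed with random weights.
\end{remark}

Almost sure convergence needs a separate argument. It combines a summation device, known for Fej\'er sequences whose target set has interior points \cite[Chapter 5]{BC}, with randomly chosen indices, as in \cite{KS}.

\begin{proposition}\label{prop:as}
Assume {\rm(A1)--(A5)} and let $(x^*,\lambda^*)\in\cZ$. Suppose that $(\hat x^k,\hat\lambda^k)\in\Gph(F+N_\cC)$, $q^k\in\cL^2$ and $\Delta_k\ge0$ satisfy $q^k\rightharpoonup x^*$ and
\begin{gather}
\sum_k\big(\norm{\hat x^k-q^k}^2+\norm{\Pi_\cM\hat x^k}^2+\E\inner{\hat x^k-x^*}{\hat\lambda^k-\lambda^*}+\Delta_k\big)<\infty,\label{eq:as1}\\
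\E\inner{q^k-q^{k+1}}{x-x^*}\le\Delta_k\qquad\text{whenever }(x,\lambda^*)\in\cZ.\label{eq:as2}
\end{gather}
Then $\hat x^k\to x^*$ a.s.
\end{proposition}
\begin{proof}
\emph{Step 1.} The random variable $\inner{\hat x^k-x^*}{\hat\lambda^k-\lambda^*}$ is the sum of
$$\inner{\hat x^k-x^*}{\hat\lambda^k-F(\hat x^k)},\qquad\inner{\hat x^k-x^*}{F(\hat x^k)-F(x^*)},\qquad\inner{\hat x^k-x^*}{F(x^*)-\lambda^*}.$$
Each of these is nonnegative a.s.\ by Lemma \ref{lem:local}, and hence tends to zero a.s.\ by \eqref{eq:as1}. For almost every $\omega$, the set $C(\omega)$ is compact, and by (A5) every cluster point $v$ of $\{\hat x^k(\omega)\}$ satisfies $f(v,\omega)=f(x^*(\omega),\omega)$. Therefore
\begin{equation}\label{eq:as3}
F(\hat x^k)\to F(x^*),\qquad\inner{\hat x^k-x^*}{F(x^*)-\lambda^*}\to0\qquad\text{a.s.}
\end{equation}

\emph{Step 2.} Let $u^k=\Pi_\cN\hat x^k$. By \eqref{eq:as1}, $\hat x^k-u^k\to0$ a.s. Suppose the conclusion is false, and let $j$ be the first stage at which $u^k_j$ fails to converge a.s.\ to $x_j^*$. There are a unit vector $e$ and $\delta>0$ such that
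$$B=\big\{\limsup_k\inner{u^k_j-x^*_j}{e}>\delta\big\}\in\sF_j$$
has positive probability. On $B$, let $\tau_m$ be the first $k\ge m$ with $\inner{u_j^k-x_j^*}{e}>\delta$. Outside $B$, let $\tau_m=m$. Then $\tau_m$ is $\sF_j$-measurable. By (A4), $\{\hat x^{\tau_m}\}$ is a bounded sequence in $\cC$, and
$$\norm{\hat x^{\tau_m}-u^{\tau_m}}^2\le\sum_{k\ge m}\norm{\Pi_\cM\hat x^k}^2\to0.$$
Along a subsequence, $\hat x^{\tau_m}$ and $u^{\tau_m}$ converge weakly to a point $x^*+s\in\cC$. By the choice of $j$ and dominated convergence, $s_i=0$ for $i<j$. For $i\ge j$, the vector $u_i^{\tau_m}$ is $\sF_i$-measurable, and so is $s_i$. Moreover $\E[\chi_B\inner{s_j}{e}]\ge\delta P(B)$, so $s\ne0$.

By Lemma \ref{lem:local}, $|F(\hat x^{\tau_m})-F(x^*)|\le2L_F\rho$. Thus (A3) and \eqref{eq:as3} give $F(\hat x^{\tau_m})\to F(x^*)$ in $\cL^2$, and Lemma \ref{lem:standard} gives $F(x^*+s)=F(x^*)$. Likewise, \eqref{eq:as3} and dominated convergence show that the nonnegative random variable $\inner{s}{F(x^*)-\lambda^*}$ has mean zero, so it vanishes a.s.

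For $D\in\sF_j$, the point $x^D=x^*+\chi_Ds$ therefore lies in $\cC\cap\cN$, satisfies $F(x^D)=F(x^*)$, and
$$\E\inner{F(x^D)-\lambda^*}{x-x^D}=\E\inner{F(x^*)-\lambda^*}{x-x^*}\ge0\qquad\text{for all }x\in\cC.$$
Hence $(x^D,\lambda^*)\in\cZ$.

\emph{Step 3.} Let $g_k=\E_j\inner{q^k-x^*}{s}$. Applying \eqref{eq:as2} to $x^D$ with $D=\{g_k>g_{k+1}\}$, we get $\E(g_k-g_{k+1})^+\le\Delta_k$. Thus
$$\E|g_k-g_{k+1}|\le2\Delta_k+\E g_{k+1}-\E g_k.$$
The right side has bounded partial sums, so $g_k$ converges a.s.\ and in mean. The limit is zero because $q^k\rightharpoonup x^*$. Put $\hat g_k=\E_j\inner{\hat x^k-x^*}{s}$. By \eqref{eq:as1},
$$|\hat g_k-g_k|^2\le\E_j|s|^2\;\E_j|\hat x^k-q^k|^2\to0\quad\text{a.s.}$$
So $\hat g_k\to0$ a.s., and $|\hat g_k|\le2\E_j[\rho|s|]$, which is integrable. Since $\tau_m\ge m$ is $\sF_j$-measurable, dominated convergence gives, along the subsequence of Step 2,
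$$\norm s^2=\lim_m\E\inner{\hat x^{\tau_m}-x^*}{s}=\lim_m\E\hat g_{\tau_m}=0.$$
This is a contradiction.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Assume {\rm(A1)--(A3)} and $\cZ\ne\emptyset$, and let $\theta^k=(x^k,y^k,\lambda^k)$ be generated by Algorithm 3.1. Then there is $(x^*,\lambda^*)\in\cZ$ such that $\theta^k\rightharpoonup\theta^*=(x^*,x^*,\lambda^*)$, the policy $x^*$ solves $\mathrm{MSVI}(F,\cC\cap\cN)$, and the following hold.
\begin{enumerate}[{\rm i)}]
\item For every $1\le p<2$,
$$\E|x^k-x^*|^p+\E|y^k-x^*|^p+\E|\lambda^k-\lambda^*|^p\to0.$$
\item Under {\rm(A4)}, $\norm{x^k-x^*}+\norm{y^k-x^*}\to0$.
\item Under {\rm(A4)} and {\rm(A5)}, $x^k\to x^*$ and $y^k\to x^*$ a.s.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $z^k=(\tilde y^k,\tilde\lambda^k)\in\cN\times\cM$, $\iota(x,\lambda)=(x,x,\lambda)$ and $\gamma=1/(\beta^2(r+1))$. Then $\norm{\iota z}_G^2=\beta(r+1)\norm z_\gamma^2$. By \eqref{eq:sum}, $z^k-(\tilde x^k,\hat\lambda^k)\to0$ and $\theta^k-\iota z^k\to0$ in norm. The first limit gives condition (a) of Theorem \ref{th:principle}. The second, combined with \eqref{eq:fejer}, gives condition (b) with
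$$\varepsilon_k=\frac{2}{\sqrt{\beta(r+1)}}\,\sup_{l\ge k}\norm{\theta^l-\iota z^l}_G.$$
Weak convergence and i) now follow from Lemma \ref{lem:local} and Theorem \ref{th:principle}.

Under (A4), $|\tilde x^k-x^*|\le2\rho$. By i) and \eqref{eq:sum}, $\tilde x^k\to x^*$ in probability, and hence in $\cL^2$ by dominated convergence. By \eqref{eq:sum} again, $x^k-\tilde x^k$ and $y^k-\tilde x^k$ tend to zero in $\cL^2$ and a.s. This proves ii).

For iii), let $q^k=(rx^k+y^k)/(r+1)$. If $(x,\lambda^*)\in\cZ$, then \eqref{eq:fejer} with $\theta=(x,x,\lambda^*)$ gives
$$2\beta(r+1)\E\inner{q^k-q^{k+1}}{x-x^*}=2\inner{\theta^k-\theta^{k+1}}{\theta-\theta^*}_G\le\norm{\theta^k-\theta^*}_G^2-\norm{\theta^{k+1}-\theta^*}_G^2.$$
The right side is nonnegative, summable and independent of $x$. In view of \eqref{eq:sum}, Proposition \ref{prop:as} applies with $\hat x^k=\tilde x^k$.
\end{proof}

\begin{theorem}\label{th:PHA}
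Let $\cA$ be maximal monotone and almost surely monotone with $\cZ\ne\emptyset$, and let $(x^k,\lambda^k)$ be generated by the PHA \eqref{eq:PHA}. Then $(x^k,\lambda^k)$ converges to some $(x^*,\lambda^*)\in\cZ$ weakly in $\cL^2$ and in the norm of $\cL^p$ for every $1\le p<2$. If there is a square-integrable $\rho$ with $|x|\le\rho$ a.s.\ for all $x$ in the domain of $\cA$, then $\norm{x^k-x^*}\to0$. If $\cA=F+N_\cC$ and {\rm(A1)--(A5)} hold, then also $x^k\to x^*$ a.s.
\end{theorem}
\begin{proof}
By \eqref{eq:PHAfejer}, $\sum_k\norm{\hat z^k-z^{k+1}}_\gamma^2<\infty$, and Theorem \ref{th:principle} applies with $\varepsilon_k=0$. Let $z^*$ be the limit. The second assertion follows by dominated convergence for $\hat x^k$. For the third, use Proposition \ref{prop:as} with $q^k=x^{k+1}$ and $2\Delta_k=\norm{z^{k+1}-z^*}_\gamma^2-\norm{z^{k+2}-z^*}_\gamma^2$. Conditions \eqref{eq:as1} and \eqref{eq:as2} follow from \eqref{eq:PHAfejer} by the same expansion as in the preceding proof.
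\end{proof}

The first two assertions need no smoothness. They apply, for example, when $\cA$ is the subdifferential of a proper lower semicontinuous convex integral functional on $\cL^2$.

\section{The discrete case and examples}

On a finite sample space, all the modes of convergence above coincide. We now show that convergence in $\cL^2$ can fail on a countable one, and that (A3) cannot be omitted. As in the classical examples \cite{Baillon,Guler,Hundal}, the iterates are steered slowly through infinitely many directions with little loss of norm. The point here is to achieve this with a scenario-wise map. We use the behavior of Fej\'er sequences with respect to cones noted in \cite[Proposition 2.4]{BDM}.

\begin{lemma}\label{lem:cones}
Let $\cC=\cL^2$, let $\cD_0\supset\cD_1\supset\cdots$ be closed convex cones in $\cL^2$, and put $\cK_j=\cD_j\cap\cN$. Suppose that
\begin{enumerate}[{\rm i)}]
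\item $\bigcap_j\cK_j=\{0\}$;
\item $\dist(x,\cK_{j+1})\le\epsilon_j\norm x$ for all $x\in\cK_j$, where $\epsilon_j>0$ and $\sum_j\epsilon_j^2\le1/10$;
\item for each $j$ and each bounded sequence $\{u^k\}\subset\cN$, $\dist(u^k,\cD_j)\to0$ implies $\dist(u^k,\cK_j)\to0$.
\end{enumerate}
Fix $L_F>0$, admissible parameters $\alpha,\beta,r$, and $x^0\in\cK_0\setminus\{0\}$. Then there are $c_j>0$ with $\sum_jc_j\le L_F$ such that
\begin{equation}\label{eq:F}
F=\sum_{j\ge0}c_j(I-\Pi_{\cD_j})
\end{equation}
satisfies {\rm(A1)--(A2)}, $\cZ=\{(0,0)\}$, and Algorithm 3.1 started at $(x^0,x^0,0)$ satisfies
$$x^k\rightharpoonup0,\qquad\dist(x^k,\cK_0)\to0,\qquad\liminf_k\norm{x^k}^2\ge\tfrac12\norm{x^0}^2.$$
The same holds, with other weights $c_j$, for the PHA started at $(x^0,0)$.
\end{lemma}
\begin{proof}
Consider first \eqref{eq:F} with arbitrary $c_j\ge0$ such that $\sum_jc_j\le L_F$. Each $I-\Pi_{\cD_j}$ is monotone and nonexpansive, so (A1)--(A2) hold. Since the $\cD_j$ are cones,
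\begin{equation}\label{eq:coer}
\E\inner{F(x)}{x}=\sum_jc_j\dist(x,\cD_j)^2\ge\norm{F(x)}^2/L_F.
\end{equation}
Hence $\cZ$ consists of the pairs $(x,0)$ with $x\in\cN$ and $x\in\cD_j$ whenever $c_j>0$. Apply Proposition \ref{prop:fejer} with the solution $(0,0)$, noting that $\hat\lambda^k=F(\tilde x^k)$. By \eqref{eq:sum}, \eqref{eq:coer} and iii) applied to $\tilde y^k$,
\begin{equation}\label{eq:near}
\dist_G(\theta^k,\widehat\cK_j)\to0\quad\text{whenever }c_j>0,\qquad\text{where }\widehat\cK_j=\{(x,x,0)\mid x\in\cK_j\}.
\end{equation}
Also, by induction on $k$, each iterate $\theta^k$ depends continuously on $(c_j)\in\ell^1$. By positive homogeneity we may assume $\norm{\theta^0}_G=1$.

We choose the weights recursively. Once $c_0,\dots,c_j>0$ are fixed, let $\theta^{k,j}$ be the iterates obtained when all later weights are zero. By \eqref{eq:fejer}, their distance to each point of $\widehat\cK_j$ is nonincreasing in $k$. In particular, $\norm{\theta^{k,j}}_G^2$ decreases to a limit $\ell_j\le1$. Take $c_0=L_F/2$. Since $\theta^0\in\widehat\cK_0$, we have $\theta^{k,0}=\theta^0$ and $\ell_0=1$.

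Given $c_0,\dots,c_j$, use \eqref{eq:near} and ii) to find $k$ with $\dist_G(\theta^{k,j},\widehat\cK_{j+1})<2\epsilon_j$. By continuity there is $c_{j+1}\in(0,2^{-j-2}L_F]$ such that
$$\dist_G(\theta^{k,j+1},\widehat\cK_{j+1})<2\epsilon_j,\qquad\norm{\theta^{k,j+1}}_G^2>\ell_j-\epsilon_j^2.$$
The $G$-projection $\pi$ of $\theta^{k,j+1}$ onto the cone $\widehat\cK_{j+1}$ then satisfies $\norm\pi_G^2>\ell_j-5\epsilon_j^2$. For $l\ge k$ and $t>0$,
$$\norm{\theta^{l,j+1}-t\pi}_G^2\le\norm{\theta^{k,j+1}-t\pi}_G^2.$$
Expanding and letting $t\to\infty$ gives $\inner{\theta^{l,j+1}}{\pi}_G\ge\inner{\theta^{k,j+1}}{\pi}_G=\norm\pi_G^2$. Therefore $\ell_{j+1}\ge\norm\pi_G^2>\ell_j-5\epsilon_j^2$.

It follows that $\norm{\theta^{k,j}}_G^2\ge\ell_j\ge1/2$ for all $k$ and $j$. Letting $j\to\infty$ with $k$ fixed, we see that the iterates for the full sum \eqref{eq:F} satisfy $\norm{\theta^k}_G^2\ge1/2$ for all $k$. By \eqref{eq:near}, $\theta^k-(x^k,x^k,0)\to0$ and $\dist(x^k,\cK_j)\to0$ for every $j$. In particular, all weak cluster points of $\{x^k\}$ are zero by i). This proves the assertions for Algorithm 3.1.

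For the PHA, replace $\theta^k$, $\norm\cdot_G$, $\widehat\cK_j$ and Proposition \ref{prop:fejer} by $z^k$, $\norm\cdot_\gamma$, $\cK_j\times\{0\}$ and \eqref{eq:PHAfejer}. Continuity in the weights follows from monotonicity: if $\beta x+F(x)=v$ and $\beta x'+F'(x')=v'$, then $\beta\norm{x-x'}\le\norm{v-v'}+\norm{F(x)-F'(x)}$.
\end{proof}

\begin{example}[The exponent $p=2$ cannot be reached]\label{ex:L2}
Let $\Omega=\{1,2,\dots\}$, $P(\{m\})=2^{-m}$, $N=2$, $n_0=n_1=1$ and $\sF_1=\sF=2^\Omega$. The coordinates $u=x_0$ and $a_m=2^{-m/2}x_1(m)$ identify $\cN$ isometrically with $\ell^2$. For $t\in[0,1]$ let
$$D(t)=\{(u,a)\in R^2\mid u\ge0,\ a\ge0,\ a\ge tu,\ u\ge ta\}.$$
These sectors shrink from the quadrant to its diagonal. Define $t^0,t^1,\ldots\in[0,1]^\Omega$ as follows. Start from $t^0=0$. For $m=1,2,\dots$ in turn, raise the $m$th entry from $0$ to $1$ in $J_m=10m2^m$ equal steps. Put
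$$D_{j,m}=\{v\in R^2\mid(v_0,2^{-m/2}v_1)\in D(t^j_m)\},\qquad\cD_j=\{x\in\cL^2\mid x(m)\in D_{j,m}\text{ for all }m\}.$$

We check the hypotheses of Lemma \ref{lem:cones}. A point of $\bigcap_j\cK_j$ has $a_m=u$ for all $m$, and is therefore zero. This is i). Suppose that step $j$ raises the $m$th entry from $t$ to $t'=t+1/J_m$. Then $\cK_j$ is described by
$$a_1=\cdots=a_{m-1}=u,\qquad(u,a_m)\in D(t),\qquad a_i\ge0\quad(i>m).$$
Given $x\in\cK_j$, replace $u,a_1,\dots,a_{m-1}$ by $\max\{u,t'a_m\}$ and simultaneously $a_m$ by $\max\{a_m,t'u\}$. The new point lies in $\cK_{j+1}$, and its squared distance from $x$ is at most $(ma_m^2+u^2)/J_m^2$. So ii) holds with $\epsilon_j=\sqrt m/J_m$, since $\sum_j\epsilon_j^2=\sum_mm/J_m=1/10$.

For iii), note that $\cK_j$ is the product of a closed cone in $R^{m+1}$ and a nonnegative orthant. Take a bounded sequence in $\cN$ whose distance to $\cD_j$ tends to zero. All cluster points of its first $m+1$ coordinates lie in that cone, so their distance to it tends to zero by compactness. The distance of the remaining coordinates to the orthant is at most the distance to $\cD_j$. This proves iii).

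The projection onto $\cD_j$ acts scenario by scenario. Hence \eqref{eq:F} has the form $F(x)(m)=\nabla_vg(x(m),m)$, where
$$g(v,m)=\tfrac12\sum_jc_j\dist(v,D_{j,m})^2$$
is convex in $v$ with an $L_F$-Lipschitz gradient. Thus (A1), (A2), (A3) and (A5) hold, and the problem is the unconstrained two-stage program $\min_{x\in\cN}\E g(x(\cdot),\cdot)$. With $x^0\equiv(1,0)$, Lemma \ref{lem:cones} shows that its only solution is $0$, while $\liminf_k\E|x^k|^2\ge1/2$. So Theorem \ref{th:main} i) and the first assertion of Theorem \ref{th:PHA} are false for $p=2$.

The example also shows that the exponent in (A4) is sharp. Let $\rho(m)=2^{m/2}\sup_k\norm{\tilde x^k}$, so that $|\tilde x^k(m)|\le\rho(m)$. If we take for $C(m)$ the closed ball of radius $\rho(m)$ about the origin, the iterates of Algorithm 3.1 do not change. They still fail to converge in $\cL^2$, although $\E\rho^p<\infty$ for every $p<2$.
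\end{example}

\begin{example}[Condition (A3) cannot be omitted]\label{ex:gauss}
Let $N=2$ and $n_0=n_1=1$, and let $\sF_1=\sF$ carry independent standard Gaussian variables $\xi_0,\xi_1,\dots$. The map
$$U(u,a_1,a_2,\dots)=\Big(0,\ u\xi_0+\sum_{m\ge1}a_m\xi_m\Big)$$
is a linear isometry of $\ell^2$ into $\cN$. Take for $\cD_j$ the image under $U$ of the cone $\cK_j\subset\ell^2$ of Example \ref{ex:L2}. Hypotheses i) and ii) of Lemma \ref{lem:cones} are inherited, and iii) is trivial because $\cD_j\subset\cN$.

With $x^0=(0,\xi_0)$ we obtain a monotone Lipschitz continuous $F$ for which $x^k\rightharpoonup0$. However, up to an error tending to zero in $\cL^2$, $x^k_1$ is a centered Gaussian variable whose variance has lower limit at least $1/2$. A limit in probability of a subsequence would have to equal the weak limit $0$, which is impossible. So no subsequence of $\{x^k\}$ converges in probability.
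\end{example}

\section{Concluding remark}

For scenario-wise monotone problems, the iterates of the prediction-correction ADMM and of the PHA cannot keep oscillating on events of probability bounded away from zero. The only obstruction to convergence in $\cL^2$ is the concentration of the squared error on events of vanishing probability. Example \ref{ex:L2} shows that this does occur, and condition (A4) rules it out for the decisions. Under (A3) and (A4), therefore, no Halpern-type modification is needed for the policies to converge in mean square. When one of these conditions fails, a modification such as that of \cite{CHZ} remains useful.

Theorem \ref{th:principle} uses only two properties of the iterates, so it applies to any relaxed or inexact variant for which (a) and (b) can be verified. Our arguments give no rate of convergence. We have not decided whether the multipliers converge in $\cL^2$ under (A4), nor whether (A5) is needed for almost sure convergence.

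\appendix

\section{Proof of Lemma \ref{lem:moment}}

\begin{proof}
We correct the sign of $h_k$ so that it satisfies the moment constraint. Put
$$\bar w=\frac{w}{1+|w|},\qquad\Gamma=\E[w\bar w^\top|\sG].$$
The random matrix $\Gamma$ is symmetric and positive semidefinite. Its Moore--Penrose inverse $\Gamma^+$ and the orthogonal projection $Q=I-\Gamma\Gamma^+$ onto its kernel are $\sG$-measurable. Since
$$\E\Big[\frac{|Qw|^2}{1+|w|}\,\Big|\,\sG\Big]=\operatorname{tr}(Q\Gamma Q)=0,$$
we have $Qw=0$ a.s.

Let $\sigma_k=\sgn h_k$, $b_k=\E[\sigma_kw|\sG]$ and $a_k=\Gamma^+b_k$. Then $Qb_k=0$, so $\Gamma a_k=b_k$. Moreover
$$|a_k|\le V:=\norm{\Gamma^+}_{\rm op}\,\E\big[|w|\,\big|\,\sG\big],$$
where $V$ is $\sG$-measurable, a.s.\ finite and does not depend on $k$. For $c>0$ define
$$B_c=\{V\le c\}\in\sG,\qquad\psi_k=\frac{\chi_{B_c}}{1+c}\big(\sigma_k-\inner{a_k}{\bar w}\big).$$
Then $\psi_k$ is $\sH$-measurable, $|\psi_k|\le1$, and
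$$\E[\psi_kw|\sG]=\frac{\chi_{B_c}}{1+c}(b_k-\Gamma a_k)=0.$$
Using hypothesis ii), and then hypothesis i) for each coordinate of $\bar w$, we obtain
\begin{align*}
\E[\chi_{B_c}|h_k|]&=(1+c)\E[\psi_kh_k]+\E\big[\chi_{B_c}\inner{a_k}{\E[h_k\bar w|\sG]}\big]\\
&\le(1+c)\delta_k+c\,\E\big|\E[h_k\bar w|\sG]\big|\longrightarrow0.
\end{align*}
Hence $\limsup_k\E|h_k|\le\sup_k\E[\chi_{\Omega\setminus B_c}|h_k|]$. As $c\to\infty$, $P(B_c)\to1$, and the right side tends to zero by uniform integrability.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{Baillon} J.-B. Baillon, Un exemple concernant le comportement asymptotique de la solution du probl\`eme $du/dt+\partial\varphi(u)\ni0$, J. Funct. Anal., 28 (1978), 369--376.

\bibitem{BC01} H. H. Bauschke and P. L. Combettes, A weak-to-strong convergence principle for Fej\'er-monotone methods in Hilbert spaces, Math. Oper. Res., 26 (2001), 248--264.

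\bibitem{BC} H. H. Bauschke and P. L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

\bibitem{BDM} H. H. Bauschke, M. N. Dao and W. M. Moursi, On Fej\'er monotone sequences and nonexpansive mappings, arXiv:1507.05585.

\bibitem{BST} J. M. Borwein, B. Sims and M. K. Tam, Norm convergence of realistic projection and reflection methods, arXiv:1312.7323.

\bibitem{Bui} M. N. B\`ui, A block-activated decomposition algorithm for multi-stage stochastic variational inequalities, arXiv:2509.26198.

\bibitem{BuiC} M. N. B\`ui and P. L. Combettes, The Douglas--Rachford algorithm converges only weakly, arXiv:1912.09564.

\bibitem{BLW} M. N. B\`ui, H. Luo and X. Wang, The Douglas--Rachford algorithm for normal cones converges only weakly, arXiv:2610.26147.

\bibitem{BLP} E. L. Buscaglia, P. A. Lotito and L. A. Parente, An asymmetric inexact progressive decoupling algorithm for linkage monotone inclusions with applications to stochastic variational inequalities, arXiv:2611.41470.

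\bibitem{CHZ} J. Chen, Z. Huang and H. Zhang, Strong convergence of relaxed inertial inexact progressive hedging algorithm for multi-stage stochastic variational inequality problems, arXiv:2412.05928.

\bibitem{Guler} O. G\"uler, On the convergence of the proximal point algorithm for convex minimization, SIAM J. Control Optim., 29 (1991), 403--419.

\bibitem{HLQ} B.-S. He, L.-Z. Liao and M.-J. Qian, Alternating projection based prediction-correction methods for structured variational inequalities, J. Comput. Math., 24 (2006), 693--710.

\bibitem{Hundal} H. S. Hundal, An alternating projection that does not converge in norm, Nonlinear Anal., 57 (2004), 35--61.

\bibitem{Iusem} A. N. Iusem, On some properties of paramonotone operators, J. Convex Anal., 5 (1998), 269--278.

\bibitem{KS} Yu. Kabanov and Ch. Stricker, A teachers' note on no-arbitrage criteria, S\'eminaire de Probabilit\'es XXXV, Lecture Notes in Math. 1755, Springer, 2001, 149--152.

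\bibitem{Rock70} R. T. Rockafellar, On the maximality of sums of nonlinear monotone operators, Trans. Amer. Math. Soc., 149 (1970), 75--88.

\bibitem{RS19} R. T. Rockafellar and J. Sun, Solving monotone stochastic variational inequalities and complementarity problems by progressive hedging, Math. Program., 174 (2019), 453--471.

\bibitem{RW91} R. T. Rockafellar and R. J.-B. Wets, Scenarios and policy aggregation in optimization under uncertainty, Math. Oper. Res., 16 (1991), 119--147.

\bibitem{RW17} R. T. Rockafellar and R. J.-B. Wets, Stochastic variational inequalities: single-stage to multistage, Math. Program., 165 (2017), 331--360.

\bibitem{Visintin} A. Visintin, Strong convergence results related to strict convexity, Comm. Partial Differential Equations, 9 (1984), 439--466.

\bibitem{YZ} Z. You and H. Zhang, A prediction-correction ADMM for multistage stochastic variational inequalities, arXiv:2205.03756.

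\bibitem{ZYS} M. Zhang, L. Yang and J. Sun, A variable-metric inexact progressive hedging algorithm with a lagged stopping criterion for multistage stochastic variational inequalities, arXiv:2611.13547.

\end{thebibliography}

\end{document}
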